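\documentclass[aps,pre,onecolumn,notitlepage]{revtex4-1}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Sample complexity of time-scaled duality relations for the noisy Van der Pol and Lorenz systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The duality-based Kalman filter reuses one simulation of a birth-death process for all observation intervals up to a given length, by attaching to each sample a power of a time-scaling variable. We determine how many independent samples are needed when the dual process, the weights, the duality function and the bias are all chosen optimally. For nondegenerate additive noise, and error $\delta$ uniformly over these intervals and over a ball of Gaussian initial distributions, the number is $\exp[(\log 1/\delta)^{\gamma+o(1)}]$. Here $\gamma=3/2$ for the Van der Pol model and $\gamma=5/4$ for the Lorenz system, whether chaotic or not. For deterministic initial conditions the exponents are $5/4$ and $7/6$. The upper bounds are existence results. If the ratio of the shortest to the longest interval is $r_0\in(0,1)$, the cost is polynomial in $1/\delta$, with exponent at least $\pi/(2\arctan\sqrt{r_0})>2$. The proofs also give the exact order of divergence of the short-time series for the mean.
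\end{abstract}

\maketitle

\section{Introduction}

A duality relation expresses expectations for one Markov process in terms of another \cite{Liggett,Jansen}. For stochastic differential equations with polynomial coefficients, the second process is a birth-death process whose particle numbers are exponents of monomials \cite{Giardina,Ohkubo2013}. Ohkubo turned this relation into a filtering algorithm, called the DuKF \cite{Ohkubo2015}. The dual process is simulated before any data arrive. The output is then reused for every Gaussian initial distribution and, through an additional particle species that carries a time-scaling variable, for every observation interval up to a maximal one.

The pre-calculation was expensive. For a noisy Van der Pol model $10^{12}$ paths were used per moment, and for the Lorenz system only very short intervals could be handled. Reference~\cite{Ohkubo2015} left open what governs this cost. It suggested chaos as a possible cause and importance sampling as a possible remedy. How much can be gained by the best choice of dual process and sampling law?

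We answer this question for all averages of independent, identically distributed samples that keep the time-scaling mechanism. Let $N(\delta)$ be the least number of samples that gives the mean of the first coordinate with root-mean-square error $\delta$, for all intervals in $[0,T]$ and a ball of initial conditions. For the Van der Pol and Lorenz systems with nondegenerate additive noise, we prove that
\begin{align}
\log N(\delta)=(\log 1/\delta)^{\gamma+o(1)},\qquad \gamma=1+\frac s2,
\label{eq_intro}
\end{align}
where the $j$th Taylor coefficient of the mean at time zero grows like $(j!)^{s+o(1)}$ along a subsequence, and no faster. The values are as follows.
\begin{center}
\begin{tabular}{l|c|c}
 & \ deterministic initial state\ \ & \ Gaussian initial state\ \ \\ \hline
Van der Pol (cubic)\ \ & $s=1/2,\ \gamma=5/4$ & $s=1,\ \gamma=3/2$\\
Lorenz (quadratic) & $s=1/3,\ \gamma=7/6$ & $s=1/2,\ \gamma=5/4$
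\end{tabular}
\end{center}
The same values hold for almost every drift in the cubic and quadratic classes of Sec.~II. Thus the best possible error decays more slowly than every power of the sample size, whatever importance sampling is used. For these models the exponent depends on the degree of the nonlinearity and not on chaos. We also show that the Monte Carlo exponent $2$ is lost as soon as the intervals fill any nontrivial range. A single fixed interval, as in the numerical experiment of Ref.~\cite{Ohkubo2015}, is outside the scope of our lower bounds.

Later work on the duality method has enlarged the class of observables and replaced sampling by deterministic calculations \cite{Ohkubo2019,Ohkubo2021,Ohkubo2022}. Conditions for convergent expansions in the initial state, with time-dependent coefficients, are given in Ref.~\cite{Cuchiero}. Divergence in time goes back to Kowalevski's example for the heat equation (see Ref.~\cite{Lutz}), and divergence caused by averaging over initial data is discussed in Ref.~\cite{Pajer}. For the SABR model, divergence was proved from an integral formula \cite{Lewis}. The closest results concern the one-dimensional diffusion in a quartic potential: divergence was observed numerically \cite{Honda}, and a large-order estimate with $s=1/2$ was derived for the two-point function \cite{Beneke}. The systems treated here are multidimensional and nonreversible, and cancellations must be excluded without an explicit solution. We know of no earlier determination of $s$ for them, and of no earlier bound over all time-scaled estimators.

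Section~II specifies the models, and Sec.~III recalls the time-scaled duality relation and defines the estimators. The dependence of the forecast on time is analyzed in Sec.~IV. The bounds on the sample size are stated and proved in Sec.~V, and Sec.~VI discusses their scope.

\section{Model}

\subsection{Time evolution}

Consider the equation in $\R^d$
\begin{align}
dX_t=b(X_t)\,dt+Q^{1/2}dW_t,\qquad
L=b\cdot\nabla+\frac12\sum_{i,l}Q_{il}\partial_i\partial_l,
\label{eq_sde}
\end{align}
where $Q$ is a constant positive definite matrix and $L$ is the generator. For $p\in\{2,3\}$, let $\mathcal F_{d,p}$ be the set of drifts
\begin{align}
b=(\text{affine map})+B,\qquad B\text{ a homogeneous polynomial map of degree }p,\qquad x\cdot B(x)\le0 .
\end{align}
We always assume $b\in\mathcal F_{d,p}$ and write $q=p-1$. The set $\mathcal F_{d,2}$ is a linear space, and $\mathcal F_{d,3}$ is a convex cone with nonempty interior in its span. Each therefore carries a Lebesgue measure.

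The upper bounds hold for all these drifts. The lower bounds hold for the following ones:
\begin{itemize}
\item[(M1)] the Van der Pol model $b=(x_2,\ \epsilon(1-x_1^2)x_2-x_1)$, with $\epsilon>0$;
\item[(M2)] the Lorenz system $b=(\sigma(x_2-x_1),\ \rho x_1-x_2-x_1x_3,\ x_1x_2-\beta x_3)$, with $\sigma\ne0$ and $\rho,\beta\in\R$;
\item[(M3)] the scalar model $b=b_0+b_1x-b_3x^3$, with $b_3>0$;
\item[(M4)] for each fixed $Q$, every drift outside a null subset of $\mathcal F_{d,3}$ ($d\ge1$) or of $\mathcal F_{d,2}$ ($d\ge3$).
\end{itemize}
The null set is identified in the proof of Proposition~\ref{prop_lower}.

\subsection{Initial conditions and forecasts}

The initial distribution is labeled by a parameter $\xi$ in a closed ball $\Xi$ of positive radius. In the \emph{point case}, $X_0=\xi\in\R^d$. In the \emph{Gaussian case}, which is the one used by the filter, $\xi=(\mu,\Sigma)$ and $X_0\sim\mathcal N(\mu,\Sigma)$. The ball $\Xi$ is then taken in the space of vectors and symmetric matrices, inside the region $\Sigma>0$. We put
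\begin{align}
s=\frac{q}{q+2}\quad(\text{point case}),\qquad s=\frac q2\quad(\text{Gaussian case}),\qquad \gamma=1+\frac s2 .
\end{align}

Fix a maximal interval $T>0$ and a polynomial $f$. Define
\begin{align}
u(t,x)=\E_x f(X_t),\qquad g(t,\xi)=\E_\xi f(X_t),\qquad
u_j=\frac{L^jf}{j!}=\sum_\alpha c(j,\alpha)x^\alpha,\qquad g_j(\xi)=\E_\xi u_j(X_0).
\end{align}
Positive constants $C$ and $c$ may change from line to line. Unless stated otherwise, they depend only on $b,Q,f,T$ and $\Xi$.

\section{Brief review of time-scaled duality}

The operator $L$ sends each monomial to a finite combination of monomials. The dual process of Ref.~\cite{Ohkubo2015} jumps between the exponents $\alpha$, at rates given by the absolute values of the coefficients. It also records a sign, a Feynman-Kac weight with potential $V$, and the number $\nu$ of jumps (denoted there by $n_0$). The forecast is based on the formula
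\begin{align}
g(rT,\xi)=\E\Big[\pm\, e^{\int_0^TV(\alpha(t))dt}\;r^{\nu(T)}\;\E_\xi X_0^{\alpha(T)}\Big],\qquad 0\le r\le1 .
\label{eq_dukf}
\end{align}
The law of the dual process involves neither $r$ nor $\xi$, which is why its samples can be reused.

We keep only this structure. A \emph{time-scaled estimator} is an average
\begin{align}
\widehat g(r,\xi)=\frac1N\sum_{i=1}^N r^{\nu_i}\Phi_i(\xi)
\label{eq_est}
\end{align}
over independent copies of a pair $(\nu,\Phi)$. Here $\nu$ is a random nonnegative integer, $\Phi$ is a random real function on $\Xi$, and $0^0=1$. The law of the pair is arbitrary and may depend on $N$ and on the target accuracy. Other dual processes, other duality functions, importance sampling, truncation and clipping of weights are therefore all allowed. The estimator is called \emph{monomial} if $\Phi(\xi)$ is a random weight times $\E_\xi X_0^\alpha$ with a random $\alpha$, as in Eq.~\eqref{eq_dukf}.

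For $0\le r_0<1$, let $N(\delta;r_0)$ be the least $N$ for which some time-scaled estimator satisfies
\begin{align}
\E\,|\widehat g(r,\xi)-g(rT,\xi)|^2\le\delta^2\qquad\text{for all }r\in[r_0,1],\ \xi\in\Xi .
\label{eq_acc}
\end{align}
We write $N(\delta)=N(\delta;0)$.

Suppose that Eq.~\eqref{eq_acc} holds with $\delta\le1$. At $r=1$ it gives $\operatorname{Var}\Phi(\xi)\le N\delta^2$ and $|\E\Phi(\xi)|\le C$. The mean of the estimator is the power series $h(r)=\sum_kh_kr^k$ with $h_k=\E[\Phi(\xi);\nu=k]$. Hence, for each $\xi$,
\begin{align}
\sum_k|h_k|\le(N\delta^2+C)^{1/2},\qquad |h(r)-g(rT,\xi)|\le\delta\quad(r_0\le r\le1).
\label{eq_mean}
\end{align}
The lower bounds use nothing else about the estimator. Trading bias against the size of the coefficients of a power series is a familiar device in statistics; see, for example, Ref.~\cite{Polyanskiy}.

\section{Dependence of the forecast on time}

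\subsection{Basic concept}

By Eq.~\eqref{eq_mean}, the mean of an estimator behaves on $[0,1/2]$ like a polynomial of degree about $\log(N/\delta)$. The cost is thus decided by how well $g$ can be approximated by polynomials in time. We show that $g$ is analytic for $t>0$, and we find the strength of its singularity at $t=0$.

The main difficulty is the sign in Eq.~\eqref{eq_dukf}. A bound for all estimators must survive the summation of all signed paths, and this summation can remove a divergence completely. For example, take $z=x_1+ix_2$, the planar drift $z^2$ (which is outside our class), and $Q=I$. Powers of $z$ are harmonic, so $L^jz/j!=z^{j+1}$ and the formal series converges for small $t$.

We therefore start from coefficients of highest weighted degree, where no cancellation occurs. We then read the recursion $(j+1)u_{j+1}=Lu_j$ sideways, solving for the term $\partial_1^2u_j$. This leads from a coefficient of high degree and moderate size to one of low degree and factorial size.

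\subsection{Facts about polynomials}

We use four classical facts; see Refs.~\cite{Cheney,Borwein} for (P1) and (P4), and Ref.~\cite{Brudnyi} for (P3). In the first three, $P$ is a polynomial of degree at most $D$, with $D\ge1$.
\begin{itemize}
\item[(P1)] (V.~Markov) On an interval of length $\ell$, $\|P^{(k)}\|_\infty/k!\le(2D^2/\ell)^k(k!)^{-2}\|P\|_\infty$.
\item[(P2)] If $U\subset\R^m$ is a fixed ball or box, the sum of the absolute values of the coefficients of $P$ is at most $C_U^D\|P\|_{L^2(U)}$. The same holds with the supremum norm. (Expand in Legendre polynomials on a box inside $U$.)
\item[(P3)] (Brudnyi-Ganzburg) If $U\subset\R^m$ is a ball and $E\subset U$ has positive measure, then $\sup_U|P|\le(4m|U|/|E|)^D\sup_E|P|$.
\item[(P4)] (Jackson) If $F\in C^n[-1,1]$ and $D\ge2n$, some polynomial of degree at most $D$ is within $(\pi/D)^n\|F^{(n)}\|_\infty$ of $F$.
\end{itemize}

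\subsection{Upper bounds for time derivatives}

A vector $w$ of positive integers is \emph{admissible} if each monomial $x^\eta$ in the $i$th component of $b$ satisfies $w\cdot\eta\le w_i+q$. The vector $(1,\dots,1)$ is always admissible. The weighted degree of $x^\alpha$ is $w\cdot\alpha$, and we put $\|\sum_\alpha P_\alpha x^\alpha\|_R=\sum_\alpha|P_\alpha|R^{w\cdot\alpha}$.

\begin{lemma}\label{lem_upper}
Let $w$ be admissible, and let $k_f$ be the weighted degree of $f$. Then $u_j$ has weighted degree at most $qj+k_f$, and
\begin{align}
\|u_j\|_R\le C^{j+1}R^{qj+k_f}\qquad(R\ge1,\ j\le2R^{q+2}),
\label{eq_norm}
\end{align}
where $C$ may depend on $w$. Moreover, for $n\ge1$, $0\le j\le n$, $\xi\in\Xi$ and $0\le t\le T$,
\begin{align}
\frac{|\partial_t^jg(t,\xi)|}{j!}\le C^nn^{qj/2},\qquad\text{and}\qquad
\frac{|\partial_t^jg(t,\xi)|}{j!}\le C^nn^{sj}\quad\text{if }t\le n^{-s}.
\label{eq_gevrey}
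\end{align}
\end{lemma}

\begin{proof}
A drift term raises the weighted degree by at most $q$, and a diffusion term lowers it by at least $2$. For $i<j$, all exponents in $L^if$ are at most $Cj$. Hence
\[
\|L^{i+1}f\|_R\le C(jR^q+j^2R^{-2})\|L^if\|_R\le CjR^q\|L^if\|_R .
\]
Iterating and dividing by $j!$ gives Eq.~\eqref{eq_norm}. With $w=(1,\dots,1)$ it follows that
\begin{align}
|u_j(x)|\le C^{j+1}\big(1+|x|+j^{1/(q+2)}\big)^{qj+k_f}.
\label{eq_pointwise}
\end{align}

Let $\phi=1+|x|^2$. Since $x\cdot b\le C\phi$, we have $L\phi^{m/2}\le Cm\phi^{m/2}+Cm^2\phi^{m/2-1}$ for $m\ge2$. By the usual localization, there is no explosion and all moments are finite. By Jensen's inequality, $y=(\E\phi(X_t)^{m/2})^{2/m}$ satisfies $y'\le Cy+Cm$. Therefore
\begin{align}
\|X_t\|_{L^m}\le C\big(1+\|X_0\|_{L^m}+\sqrt{mt}\,\big).
\label{eq_moment}
\end{align}
Here $\|X_0\|_{L^m}\le C$ in the point case, and $\|X_0\|_{L^m}\le C\sqrt m$ in the Gaussian case.

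Dynkin's formula gives $\partial_t^jg/j!=\E_\xi u_j(X_t)$. Equation~\eqref{eq_gevrey} follows from Eqs.~\eqref{eq_pointwise} and \eqref{eq_moment} with $m=qn+k_f+2$. For the second bound in the point case, note that $t\le n^{-s}$ implies $\sqrt{nt}\le n^{1/(q+2)}$.
\end{proof}

\subsection{Coefficients without cancellation}

In this subsection and the next, $f=x_1$. We write $|\alpha|_\perp=\alpha_2+\dots+\alpha_d$. The weights below are those of the standard analysis of complex-time singularities; see Ref.~\cite{Tabor} for the Lorenz system.

\begin{lemma}\label{lem_seed}
For each of (M1)--(M3) there is an admissible $w$, with $w_1=1$ and $w_i\ge2$ for $i\ge2$, such that for every large $n$ some $\alpha$ satisfies
\begin{align}
w\cdot\alpha=qn+1,\qquad|\alpha|_\perp\le\frac{Cn}{\log n},\qquad|c(n,\alpha)|\ge(\log n)^{-Cn}.
\label{eq_seed}
\end{align}
This remains true if further coordinates with zero drift are appended.
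\end{lemma}

\begin{proof}
Only the terms of $L$ that raise the weighted degree by exactly $q$ contribute to a coefficient with $w\cdot\alpha=qn+1$. We expand $L^n$ into words in these terms. Put $k=\lceil n/\log n\rceil$.

For (M1), take $w=(1,3)$. The relevant terms are $A=x_2\partial_1$ and $M=-\epsilon x_1^2x_2\partial_2$. Every word contributing to $x^\alpha$ contains exactly $\alpha_2$ letters $A$, so all contributions have the same sign. It is thus enough to exhibit one word. Apply $A$, and then the sequence $M,A$ a total of $k-1$ times. This gives a multiple of $x_1^{k-1}x_2^k$, and each differentiation contributes a positive integer. Now apply $M$ the remaining $n-2k+1$ times, each time gaining a factor $k$.

For (M2), take $w=(1,2,2)$. The terms are $A=\sigma x_2\partial_1$, $M=-x_1x_3\partial_2$ and $M'=x_1x_2\partial_3$. In a word contributing to $x^\alpha$, the numbers of letters satisfy
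\[
\#A=\alpha_2+\alpha_3,\qquad \#M-\#M'=\alpha_3,\qquad \#A+\#M+\#M'=n .
\]
These numbers are determined by $n$ and $\alpha$, so there is again no cancellation. Apply $A$, then the sequence $M,M',A$ a total of $2k-1$ times, and then $M$ a total of $k$ times. After these $7k-2$ letters, the exponents of $x_2$ and $x_3$ both equal $k$. Now alternate $M$ and $M'$. Each further differentiation contributes at least $k$.

In both cases $|\alpha|_\perp\le2k$, and
\[
|c(n,\alpha)|\ge C^{-n}k^{n-7k}/n!\ge(C\log n)^{-n}.
\]
For (M3), $|c(n,2n+1)|=b_3^n(2n-1)!!/n!\ge b_3^n$. Appended coordinates are given weight $2$ and do not affect these coefficients.
\end{proof}

\subsection{Sideways use of the recursion}

\begin{proposition}\label{prop_lower}
Consider any of (M1)--(M4), with $f=x_1$, in the point case or the Gaussian case. For every sufficiently large power of two $n$, there is $j\in[n,2n]$ such that
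\begin{align}
\max_{\xi\in\Xi}|g_j(\xi)|\ge n^{sj}(\log n)^{-Cn}.
\label{eq_lower}
\end{align}
Consequently, $\limsup_{j\to\infty}(j\log j)^{-1}\log\max_\Xi|g_j|=s$.
\end{proposition}

\begin{proof}
The last assertion follows from Eq.~\eqref{eq_lower} and from Eq.~\eqref{eq_gevrey} at $t=0$. The function $g_j$ is a polynomial in $\xi$ of degree at most $qj+1$. By (P2), it suffices to find one coefficient of $g_j$ that has the size stated in Eq.~\eqref{eq_lower}. We first treat the drifts of Lemma~\ref{lem_seed}, with arbitrary positive definite $Q$.

\emph{Point case.} Write
\[
L=\tfrac12Q_{11}\partial_1^2+\sum\lambda\,x^\eta\partial^{\eta'},
\]
where the sum contains all other terms. Each has $\eta_1'\le1$. Let $e_1=(1,0,\dots,0)$. For $\alpha_1\ge2$, the coefficient of $x^{\alpha-2e_1}$ in $(j+1)u_{j+1}=Lu_j$ gives
\begin{align}
\tfrac12Q_{11}\alpha_1(\alpha_1-1)\,c(j,\alpha)
=(j+1)\,c(j+1,\alpha-2e_1)-\sum\lambda\,(\tilde\alpha)_{\eta'}\,c(j,\tilde\alpha).
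\label{eq_side}
\end{align}
Here $\tilde\alpha=\alpha-2e_1-\eta+\eta'$, the symbol $(\tilde\alpha)_{\eta'}$ is the falling factorial, and coefficients with a negative index are zero. For $j\le2n$, the falling factorial in any nonzero term is at most $(Cn)^{|\eta'|}$.

Put $R=n^{1/(q+2)}$ and
\[
z(j,\alpha)=|c(j,\alpha)|\,R^{w\cdot\alpha-qj-1}.
\]
By Eq.~\eqref{eq_norm}, $z(j,\alpha)\le C^n$ for $j\le2n$. Multiply Eq.~\eqref{eq_side} by $R^{w\cdot\alpha-qj-1}$. Up to constants, the values of $z$ on the right then carry the following factors:
\begin{itemize}
\item the first term carries $nR^{q+2}=n^2$;
\item a drift term $x^\eta\partial_i$ carries $nR^{2+w\cdot\eta-w_i}=n^2R^{w\cdot\eta-w_i-q}$;
\item a diffusion term $\partial_i\partial_l\ne\partial_1^2$ carries $n^2R^{2-w_i-w_l}\le n^2R^{-1}$.
\end{itemize}
Call the first term, and the drift terms with $w\cdot\eta=w_i+q$, \emph{major}. Call the others \emph{minor}. The number of terms is bounded. Hence, if $j<2n$, $\alpha_1\ge2$ and $z(j,\alpha)>0$, the largest term defines a successor $(j',\alpha')$ with
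\begin{align}
z(j,\alpha)\le C\Big(\frac n{\alpha_1}\Big)^2z(j',\alpha')\times
\begin{cases}1&\text{for a major step},\\ R^{-1}&\text{for a minor step}.\end{cases}
\label{eq_step}
\end{align}

Every step lowers $\alpha_1$ by at least one, and a step that raises $j$ lowers $\alpha_1$ by two. A minor step raises $|\alpha|_\perp$ by at most two. A major step does not raise $|\alpha|_\perp$. This needs checking only for a term $x^\eta\partial_i$ with $i\ge2$. For such a major term, $w\cdot\eta\ge p+1>\deg b$, so $x^\eta$ is not a power of $x_1$ and $|\eta|_\perp\ge1$.

Start from the pair $(n,\alpha)$ in Eq.~\eqref{eq_seed}, and follow successors until a pair $(j,\alpha^*)$ with $\alpha_1^*\le1$ is reached. Initially $\alpha_1\le2n+1$. Thus there are at most $2n$ steps, each starts from a pair with first index below $2n$, and $n\le j\le2n$ at the end. The values of $\alpha_1$ along the way are distinct, so the factors $C(n/\alpha_1)^2$ have product at most $C^{2n}(n^n/n!)^2\le(Ce)^{2n}$. If $m$ of the steps are minor, we obtain
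\[
(\log n)^{-Cn}\le C^nR^{-m}z(j,\alpha^*).
\]
This has two consequences. First, $z(j,\alpha^*)\ge(\log n)^{-Cn}$. Second, since $z\le C^n$, we have $R^m\le(\log n)^{Cn}$. As $w\cdot\alpha^*\le C(n/\log n+m)$, the second consequence gives $R^{w\cdot\alpha^*}\le(\log n)^{Cn}$. Therefore
\[
|c(j,\alpha^*)|=z(j,\alpha^*)R^{qj+1-w\cdot\alpha^*}\ge n^{qj/(q+2)}(\log n)^{-Cn}.
\]

\emph{Gaussian case.} Take $j=n$, $\alpha$ as in Eq.~\eqref{eq_seed}, and $k=\lfloor\alpha_1/2\rfloor$. If all entries of $\Sigma$ except $\Sigma_{11}$ are set to zero, the polynomial $g_n$ becomes $\exp(\Sigma_{11}\partial_1^2/2)u_n(\mu)$. Its coefficient of $\Sigma_{11}^k\mu^{\alpha-2ke_1}$ is
\[
c(n,\alpha)\,\frac{\alpha_1!}{2^kk!}.
\]
The last factor is at least $k!$. Since $k\ge qn/2-Cn/\log n$, we have $k!\ge C^{-n}n^{qn/2}$, as required.

\emph{Almost every drift.} Fix $Q$. Let $b^0$ be (M2) if $p=2$ and (M3) if $p=3$, extended by zero to dimension $d$. Let $U$ be a ball containing $b^0$ in the span of $\mathcal F_{d,p}$. The coefficient of $g_j$ selected above for $b^0$ is a polynomial $K_n(b)$ of degree at most $j$ in the drift. By (P3),
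\[
\big|\{b\in U:|K_n(b)|\le(\log n)^{-2j}|K_n(b^0)|\}\big|\le C_U(\log n)^{-2}.
\]
This is summable over powers of two. By the Borel-Cantelli lemma, almost every $b\in U$ lies in only finitely many of these sets, and hence satisfies Eq.~\eqref{eq_lower}. Countably many balls cover the span. The union of the exceptional sets, for both types of initial condition, is the null set in (M4). It does not depend on $T$ or $\Xi$.
\end{proof}

\subsection{Analyticity at positive times}

A complex rotation of time destroys the sign condition on $B$. Since $B$ is homogeneous, the rotation can be compensated by a complex dilation of space. The next proof combines this observation with two known devices: the distortion of coordinates used for Schr\"odinger operators \cite{Aguilar,Hunziker}, and the introduction of auxiliary parameters in parabolic equations \cite{Angenent}.

\begin{proposition}\label{prop_analytic}
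Let $b\in\mathcal F_{d,p}$, let $f$ be any polynomial, and fix $R_0>0$. For $0<t\le T$, $|x|\le R_0$, $\xi\in\Xi$ and all $j,\alpha$,
\begin{align}
|\partial_t^j\partial_x^\alpha u(t,x)|&\le C^{1+j+|\alpha|}\,j!\,\alpha!\,t^{-j},\label{eq_an_u}\\
|\partial_t^jg(t,\xi)|&\le C^{1+j}\,j!\,t^{-j}.\label{eq_an_g}
\end{align}
The constant in Eq.~\eqref{eq_an_u} may depend on $R_0$.
\end{proposition}

\begin{proof}
\emph{Change of variables.} Let $T_0\in(0,1]$ be a small constant, fixed below. Given $t$, put $\ell=\min(t,T_0)$. For $0\le\tau\le\ell$, let $\psi(\tau)=1$ if $t\le T_0$, and $\psi(\tau)=\tau/T_0$ otherwise. Let $\Psi(\tau)=\int_0^\tau\psi$. Then $\psi(\ell)=1$ and $\Psi(\ell)\ge t\min(1,T_0/(2T))$.

Choose a smooth, compactly supported function $\chi$ equal to $1$ on $|x|\le R_0+1$. For small real $\omega=(\theta,a)\in\R\times\R^d$, define
\begin{align*}
\kappa&=(1+\theta\psi)^{-1/q},\qquad \Gamma_\tau(x)=x+\psi\chi(x)a+(\kappa-1)(1-\chi(x))x,\\
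v(\tau,x)&=u\big(t-\ell+\tau+\theta\Psi(\tau),\,\Gamma_\tau(x)\big).
\end{align*}
The Jacobian matrix $J$ of $\Gamma_\tau$ is uniformly close to the identity, so $\Gamma_\tau$ is a diffeomorphism. The backward equation $\partial_tu=Lu$ becomes
\begin{align}
\partial_\tau v=\nabla\cdot(A\nabla v)+(B+\tilde b)\cdot\nabla v,\qquad A=\tfrac12(1+\theta\psi)J^{-1}QJ^{-\mathrm T}.
\label{eq_v}
\end{align}
Outside the support of $\chi$, we have $J=\kappa I$, and the first-order coefficient is $\kappa^{-1}[(1+\theta\psi)b(\kappa x)+\kappa'x]$. Its part of degree $p$ is $(1+\theta\psi)\kappa^qB(x)=B(x)$. Thus $\tilde b$ is affine there.

It follows that $A$ and $\tilde b$ extend holomorphically to complex $|\omega|<\omega_0$, for a small $\omega_0\le T_0$, with
\[
|A|\le C,\qquad \operatorname{Re}(A\zeta\cdot\bar\zeta)\ge c|\zeta|^2\quad(\zeta\in\mathbb C^d),\qquad|\tilde b|\le C\phi^{1/2}.
\]
Here $\phi=1+|x|^2$. These constants do not depend on $t$ or $T_0$, because $|\omega\psi'|\le1$. The initial value is $f(\Gamma_0(x))$ if $t\le T_0$, and $u(t-T_0,x)$ otherwise. It is holomorphic in $\omega$ and, by Eq.~\eqref{eq_moment}, has polynomial growth uniformly in $t$ and $\omega$.

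\emph{Energy estimate.} For complex $\omega$, let $v_M$ be the weak solution of Eq.~\eqref{eq_v} on $|x|<M$, with this initial value and zero boundary values. Extend it by zero. By Lions' theorem \cite{Lions}, this uniformly parabolic problem is given by an isomorphism between the usual energy spaces. The isomorphism is holomorphic in $\omega$, and hence so is $v_M(\ell,\cdot)\in L^2$.

Choose $k_0\in(0,1]$, with $\Sigma^{-1}\ge8k_0I$ on $\Xi$ in the Gaussian case. Put $k(\tau)=k_0(1+\tau/T_0)\le2$. Since $B$ is real, integration by parts gives
\begin{align*}
\frac d{d\tau}\int|v_M|^2e^{-k\phi}\,dx\le\int\Big[&-2c|\nabla v_M|^2+C\phi^{1/2}|v_M||\nabla v_M|\\
&+\Big(2k\,x\cdot B-\nabla\cdot B-\frac{k_0}{T_0}\phi\Big)|v_M|^2\Big]e^{-k\phi}\,dx .
\end{align*}
The first two terms sum to at most $C\phi|v_M|^2$. Also $x\cdot B\le0$, and $|\nabla\cdot B|\le C\phi$ because $p\le3$. We fix $T_0$ so small that the right-hand side is nonpositive. Then $v_M(\ell,\cdot)$ is bounded in $\mathcal H=L^2(e^{-2k_0\phi}dx)$, uniformly in $M$, $t$ and $\omega$.

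For real $\omega$, the value $v_M(\ell,x)$ is the expectation that represents $v(\ell,x)$ in terms of the initial value, restricted to paths that stay in the moving domain $\Gamma_\tau(\{|x|<M\})$. For large $M$ this domain contains the ball of radius $M/2$. Dominated convergence gives $v_M(\ell,x)\to v(\ell,x)$ pointwise, and hence weakly in $\mathcal H$. By Vitali's theorem, $\omega\mapsto v(\ell,\cdot)$ extends to a holomorphic $\mathcal H$-valued function on $|\omega|<\omega_0$, bounded uniformly in $t$.

\emph{Conclusion.} For $|x|\le R_0+1$ and real $\omega$, we have $v(\ell,x)=u(t+\theta\Psi(\ell),x+a)$. Cauchy's estimates in $\omega$ give Eq.~\eqref{eq_an_u} in the $L^2$ norm on this ball. Sobolev's inequality gives the pointwise bound, since a fixed number of additional derivatives changes only $C$. This includes Eq.~\eqref{eq_an_g} in the point case.

In the Gaussian case, let $p_\xi$ be the initial density. For $a=0$ and real $\theta$,
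\[
g(t+\theta\Psi(\ell),\xi)=\int v(\ell,x)\,p_\xi(\Gamma_\ell(x))\det J\,dx .
\]
After decreasing $\omega_0$, the factor $p_\xi(\Gamma_\ell(x))\det J$ is holomorphic in $\theta$ and bounded by $Ce^{-2k_0|x|^2}$, uniformly on $\Xi$. By the Cauchy-Schwarz inequality, the integral is a uniformly bounded holomorphic function of $\theta$. Cauchy's estimates give Eq.~\eqref{eq_an_g}.
\end{proof}

\section{Results}

In this section we write $\Lambda=\log(1/\delta)$ and $G(r)=g(rT,\xi)$.

\subsection{All observation intervals up to $T$}

\begin{theorem}\label{thm_main}
Consider any of (M1)--(M4), with $Q$ positive definite and $f=x_1$, in the point case or the Gaussian case. For every $T>0$, every ball $\Xi$ as in Sec.~II, and all sufficiently small $\delta$,
\begin{align}
\frac{\Lambda^\gamma}{(\log\Lambda)^C}\le\log N(\delta)\le C\Lambda^\gamma .
\end{align}
The upper bound holds for every $b\in\mathcal F_{d,p}$ and every polynomial $f$, and it is achieved by a monomial estimator.
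\end{theorem}

\begin{proof}[Proof of the lower bound]
Let $n$ be the largest power of two with $n^{30n}\le1/\delta$, so that $n\ge c\Lambda/\log\Lambda$. Take $j\in[n,2n]$ from Proposition~\ref{prop_lower}, and take $\xi$ at which $|g_j|$ is maximal.

Suppose that $N$ samples give accuracy $\delta$. Truncate the series $h$ in Eq.~\eqref{eq_mean} at a degree $D=\lceil C(\Lambda+\log N)\rceil$. This gives a polynomial $P$ with
\[
|G-P|\le2\delta\quad\text{and}\quad|P|\le C\qquad\text{on }[0,1/2].
\]
If $D>\Lambda^2$, the assertion follows because $\gamma<2$. We may therefore assume $D\le\Lambda^2\le n^3$.

We first show that the $j$th Taylor coefficients of $G$ and $P$ are close. Put $E=G-P$. The first bound in Eq.~\eqref{eq_gevrey}, with $4n$ in place of $n$, and (P1) give on $[0,1/2]$
\[
\frac{|E^{(2j)}|}{(2j)!}\le C^nn^{2j}+C(4n^6)^{2j}\le n^{13j}.
\]
On $[0,n^{-14}]$, the Taylor polynomial of $E$ at zero of degree $2j-1$ is thus bounded by $2\delta+n^{-15j}\le3n^{-15j}$. Applying (P1) to this polynomial on this interval,
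\[
\frac{|E^{(j)}(0)|}{j!}\le\frac{(8j^2n^{14})^j}{(j!)^2}\,3n^{-15j}\le3\Big(\frac{8e^2}n\Big)^j\le1 .
\]
A further application of (P1), to $P$ on $[0,1/2]$, now yields
\[
T^jn^{sj}(\log n)^{-Cn}\le\frac{|G^{(j)}(0)|}{j!}\le1+C\Big(\frac{2eD}n\Big)^{2j}.
\]
The left-hand side tends to infinity. Taking $2j$th roots gives $D\ge n^\gamma(\log n)^{-C}$, and hence $D\ge\Lambda^\gamma(\log\Lambda)^{-C}$. Since $D\le C(\Lambda+\log N)$ and $\gamma>1$, the lower bound follows.
\end{proof}

\begin{proof}[Proof of the upper bound]
Now put $n=\lceil2\Lambda\rceil$.

\emph{Approximation in time.} The function $F(y)=G(y^2)$ on $[-1,1]$ satisfies
\[
\frac{F^{(n)}(y)}{n!}=\sum_{n/2\le j\le n}\binom j{n-j}(2y)^{2j-n}\frac{G^{(j)}(y^2)}{j!}.
\]
If $Ty^2\le n^{-s}$, the second bound in Eq.~\eqref{eq_gevrey} shows that each term is at most $C^nn^{sn/2}$ in absolute value. Otherwise, Eq.~\eqref{eq_an_g} bounds each term by $C^n|y|^{-n}$, which is again at most $C^nn^{sn/2}$. Thus $\|F^{(n)}\|_\infty\le(Cn^\gamma)^n$.

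Apply (P4) and take the even part of the approximant. This shows that $G$ is within $e^{-n}$ of a polynomial of degree at most $D=\lceil Cn^\gamma\rceil$ on $[0,1]$. Let $S_D$ be the truncation of the Chebyshev expansion on $[0,1]$ at degree $D$. It is a linear projection of norm at most $2D+1$, so
\[
\|G-S_DG\|_\infty\le CDe^{-n}\qquad\text{uniformly in }\xi .
\]

\emph{Approximation in space.} There are linear maps $\Pi_m$, with values in the polynomials in $x$ of degree at most $dm$, such that for $0\le t\le T$ and $\xi\in\Xi$,
\begin{align}
\big|\E_\xi(u-\Pi_mu)(t,X_0)\big|\le Ce^{-cm},\qquad\|\Pi_mu(t,\cdot)\|_{L^2([-1,1]^d)}\le C.
\label{eq_space}
\end{align}
In the point case, use the tensor Chebyshev truncation on a cube containing $\Xi$ and $[-1,1]^d$. By Eq.~\eqref{eq_an_u}, $u(t,\cdot)$ is holomorphic and uniformly bounded on a fixed complex neighborhood of this cube. This gives Eq.~\eqref{eq_space}.

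In the Gaussian case, choose $\Sigma_0$ with $\Sigma\le\Sigma_0$ on $\Xi$. Let $\Pi_m$ be the orthogonal projection in $L^2(\mathcal N(0,\Sigma_0))$ onto polynomials of degree at most $m$. Fix $\vartheta<1$ so close to $1$ that
\[
\Sigma'=\vartheta^{-2}\big(\Sigma-(1-\vartheta^2)\Sigma_0\big)
\]
satisfies $cI\le\Sigma'\le\Sigma_0$ on $\Xi$. Then $X_0$ has the law of $\vartheta Y+\sqrt{1-\vartheta^2}\,Y_0$, where $Y\sim\mathcal N(\mu/\vartheta,\Sigma')$ and $Y_0\sim\mathcal N(0,\Sigma_0)$ are independent. By Mehler's formula, averaging over $Y_0$ multiplies the Hermite component of degree $k$ by $\vartheta^k$. Both $u(t,\cdot)$ and the density of $Y$ relative to $\mathcal N(0,\Sigma_0)$ are uniformly bounded in $L^2(\mathcal N(0,\Sigma_0))$. The Cauchy-Schwarz inequality gives the first bound in Eq.~\eqref{eq_space}. The second holds because $\Pi_m$ is a contraction.

\emph{Sampling.} Put $\mathcal P(r,x)=S_D\Pi_m[u(rT,x)]=\sum\mathcal P_{\nu,\alpha}r^\nu x^\alpha$, with $m=\lceil Cn\rceil$. Then
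\[
G-\E_\xi\mathcal P(\cdot,X_0)=(G-S_DG)+S_D\,\E_\xi(u-\Pi_mu),
\]
and this is bounded by $CDe^{-n}\le\delta/2$. The norm of $\mathcal P$ in $L^2([0,1]\times[-1,1]^d)$ is at most $CD$. By (P2),
\[
Z=\sum_{\nu,\alpha}|\mathcal P_{\nu,\alpha}|\le e^{Cn^\gamma}.
\]
Draw $(\nu,\alpha)$ with probability $|\mathcal P_{\nu,\alpha}|/Z$, and set $\Phi(\xi)=Z\operatorname{sign}(\mathcal P_{\nu,\alpha})\,\E_\xi X_0^\alpha$. (If $Z=0$, take $\Phi=0$.) The resulting estimator has bias at most $\delta/2$. Since $|\E_\xi X_0^\alpha|\le(Cn)^{Cn}$ and $\gamma>1$, each sample is bounded by $e^{Cn^\gamma}$. Hence $N=\lceil4\delta^{-2}e^{2Cn^\gamma}\rceil$ samples suffice.
\end{proof}

For the Gaussian forecast of $x_1$, Theorem~\ref{thm_main} says that the least uniform error with $N$ samples is $\exp[-(\log N)^{2/3+o(1)}]$ for the Van der Pol model and $\exp[-(\log N)^{4/5+o(1)}]$ for the Lorenz system. The upper bound applies to all first and second moments. Equation~\eqref{eq_intro} therefore also describes the cost of the complete forecast table of the filter.

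\subsection{Intervals bounded away from zero}

One might expect the difficulty to disappear when very short intervals are excluded. The cost does become polynomial, but the singularity at $t=0$ still affects its exponent.

\begin{theorem}\label{thm_range}
Consider any of (M1)--(M4), with $Q$ positive definite and $f=x_1$, in the point case or the Gaussian case.
\begin{itemize}
\item[(i)] For every $r_0\in(0,1)$,
\begin{align}
\frac{\pi}{2\arctan\sqrt{r_0}}\le\limsup_{\delta\to0}\frac{\log N(\delta;r_0)}{\log(1/\delta)}\le\frac C{\sqrt{r_0}},
\end{align}
where $C$ does not depend on $r_0$.
\item[(ii)] There is no pair $(\nu,\Phi)$ with $\E|\Phi(\xi)|<\infty$ and $\E[r^\nu\Phi(\xi)]=g(rT,\xi)$ for all $\xi\in\Xi$ and all $r$ in a subinterval of $[0,1]$ of positive length.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Lower bound in (i).} In this part, constants may depend on $r_0$ and on the number $\lambda$ introduced below. Let $\varpi(z)$ be the harmonic measure of the unit circle in the unit disc slit along $[r_0,1)$. It extends continuously by zero to the slit. A M\"obius map followed by a square root sends the slit disc to a half-disc, and gives
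\[
\varpi(z)=\frac4\pi\arctan\sqrt{\frac{r_0-z}{1-r_0z}}\le\varpi(0)<1\qquad(0\le z\le r_0).
\]
The claimed bound is $2/\varpi(0)$. If it fails, there is $\lambda\in(2,2/\varpi(0))$ with $N(\delta;r_0)\le\delta^{-\lambda}$ for all small $\delta$.

Let $h^{[k]}$ be the series in Eq.~\eqref{eq_mean} for an optimal estimator at $\delta_k=2^{-k}$. The difference $h^{[k+1]}-h^{[k]}$ is bounded by $2\delta_k$ on the slit and by $C\delta_k^{1-\lambda/2}$ on the disc. The maximum principle for its log-modulus gives
\[
|h^{[k+1]}(z)-h^{[k]}(z)|\le C\delta_k^{1-\lambda\varpi(z)/2}.
\]
Thus $h^{[k]}$ converges locally uniformly on the open set $\{\varpi<2/\lambda\}$, with bounds independent of $\xi$. This set contains $[0,1)$. The limit equals $G$ on $[r_0,1)$, and therefore on $(0,1)$ by Proposition~\ref{prop_analytic}. Cauchy's estimates at zero give $\max_\Xi|g_j|\le C^{j+1}$, contradicting Proposition~\ref{prop_lower}.

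\emph{Upper bound in (i).} We may assume $r_0\le1/2$. By Eq.~\eqref{eq_an_g}, $G$ is holomorphic and uniformly bounded on the union of the discs $|z-r|<cr$ with $0<r\le1$. Put $r(\theta)=r_0+(1-r_0)\sin^2(\theta/2)$. For real $\theta$ and $y\in[-1,1]$,
\[
|r(\theta+iy)-r(\theta)|\le C\big(|y|\sqrt{r(\theta)}+y^2\big).
\]
Hence $G(r(\theta))$ is holomorphic and bounded in a strip $|\operatorname{Im}\theta|\le c\sqrt{r_0}$. The $k$th Chebyshev coefficient of $G$ on $[r_0,1]$ is therefore at most $Ce^{-ck\sqrt{r_0}}$ in absolute value. For small $\delta$, truncation at degree $D=\lceil C\Lambda/\sqrt{r_0}\rceil$ has error at most $\delta/2$. By (P2) on $[1/2,1]$, the coefficients of this polynomial in powers of $r$ are bounded by $C^D$. Take $\nu$ uniform on $\{0,\dots,D\}$, and let $\Phi(\xi)$ be $D+1$ times the coefficient of $r^\nu$. Then $C^D\delta^{-2}$ samples suffice.

\emph{Part (ii).} Both sides of the assumed identity are analytic on $(0,1)$, so it extends to that interval. Comparing Taylor coefficients at zero gives $\sup_jT^j|g_j(\xi)|\le\E|\Phi(\xi)|<\infty$ for each $\xi$. The $g_j$ are continuous, so by Baire's theorem this supremum is bounded on a smaller ball. This contradicts Proposition~\ref{prop_lower} for that ball.
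\end{proof}

The lower bound in (i) exceeds $2$ for every $r_0<1$. For example, if the observation interval varies by a factor of three, the exponent is at least $3$. Part (ii) shows that, for these models, Eq.~\eqref{eq_dukf} cannot hold on $[0,1]\times\Xi$ with an integrable right-hand side, and that no reweighting can repair this.

\section{Concluding remarks}

For the models considered, the cost of reusing one pre-calculation over all observation intervals is set by the divergence of the short-time series. Its exponent is the same for the Lorenz system with a globally attracting equilibrium as for the chaotic one, and it is larger for the Van der Pol model. These are statements about $\delta\to0$ at fixed $T$. Chaos may still affect the constants, and a moderate accuracy on a short interval may well be affordable.

The lower bounds concern independent samples, but their proofs use only Eq.~\eqref{eq_mean}. In particular, a deterministically computed table in powers of $r$, with accuracy $\delta$ on $[0,1]\times\Xi$, must have absolute coefficient sum at least $\exp[\Lambda^\gamma/(\log\Lambda)^C]$ for some $\xi$. The estimators in our upper bounds are built from the exact solution. They show that the exponents are optimal, and they are not proposed as algorithms.

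The analysis also indicates what to change. By Eq.~\eqref{eq_an_g}, $g(rT,\xi)$ has an expansion in powers of $(1-r)/c$, valid on $[1-c,1]$, whose $k$th coefficient is bounded by $C2^{-k}$. If $r^\nu$ is replaced by these powers, an unbiased estimator with bounded variance exists on that range. Finding a birth-death process with explicit rates that realizes such an expansion about a positive time is a natural next step.

\end{document}
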